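# Sharp Error Bounds for Physics-informed Risk Probability Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A physics-informed estimator of risk probabilities is trained on averaged losses, but a safe controller needs it to be accurate at every state. In dimension $d$ and with noise level $\sigma$, Wang and Nakahira (2023) showed that a Lipschitz residual of mean size $\delta$ causes a uniform error of order at most $\delta^{1/(d+2)}/\sigma^2$. We determine the true order. Under the same conditions and for fixed $\sigma$, it is $\delta^{4/(d+4)}$ for $d\le 3$, $\sqrt{\delta\log(1/\delta)}$ for $d=4$, and $\delta^{3/(d+2)}$ for $d\ge5$. More generally, we prove matching upper and lower bounds for every $L^p$ loss, uniformly down to $\sigma=0$, for a class of nonlinear systems in which the noise may act on only some coordinates. When it acts on all of them, we also prove interior bounds for the probability and its gradient. These are linear in the boundary loss, optimal in the residual, and valid for the discontinuous data that define a risk probability.

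**Keywords:** Physics-informed learning; risk probability estimation; optimal error bounds; degenerate noise.

## 1 Introduction

Long-term safety and recovery probabilities of a stochastic system solve a convection diffusion equation. The Physics-Informed Probability Estimator (PIPE) of Wang and Nakahira (2023) learns them by penalizing the residual of this equation together with the mismatch to data. Their main theorem assumes a mean boundary error below $\delta_1$, a mean residual below $\delta_2$, and Lipschitz continuity of the network $F_\theta$, its residual and the solution $u$. For small losses it gives

$$\sup|F_\theta-u|\le C\Big(\delta_1^{1/(d+1)}+\sigma^{-2}\delta_2^{1/(d+2)}\Big).\tag{1}$$

This guarantee leaves four difficulties.

- *Unknown rate.* The proof replaces the residual by its maximum, although a trajectory spends little time near the maximizer. No lower bound accompanies (1).
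- *Weak or partial noise.* The constant obtained in the proof grows exponentially in $1/\sigma^2$. Systems such as the cart-pendulum, where noise enters only the velocities, are not covered.
- *Discontinuous data.* A risk probability jumps between $0$ and $1$ where the boundary of the safe set meets the initial time, so the Lipschitz condition fails there.
- *Gradients.* Many safe controllers use the gradient of the probability, which (1) does not control.

We address these difficulties by comparing the level sets of the residual with the spread of the noisy trajectories. This leads to an explicit rate $\omega_1$. Theorem 6 replaces the residual term of (1) by $\omega_1$ under weaker hypotheses. Theorem 5 shows that $\omega_1$ is attained for every system in our class and at every noise level. It also shows that the boundary exponent in (1) cannot be improved in a general bound over the whole domain. In the interior it can: Theorem 7 raises it to $1$, allows discontinuous data, and bounds the gradient.

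## 2 Related Works

### 2.1 Uniform bounds for risk probability estimators

Peng et al. (2020) bounded the uniform error of physics-informed neural networks (PINNs) for elliptic equations. They combined the maximum principle with an inequality between the maximum and the mean of a Lipschitz function. Bound (1) is the parabolic version, and Wang et al. (2024) use the same argument. Wang et al. (2026) treat parametric spline networks under the same three conditions. We keep the inequality of Peng et al. for the boundary term and replace the treatment of the residual.

### 2.2 Error analysis of physics-informed neural networks

Mishra and Molinaro (2020), De Ryck and Mishra (2021) and Zeinhofer et al. (2023) control integral norms of the error. Mukherjee et al. (2026) certify the uniform error from a uniform bound on the residual. Kong et al. (2024) bound the error for Fokker–Planck equations by training additional networks. Our question is how large the pointwise error can be when only an average of the residual is small. We know of no earlier matching bounds for it.

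### 2.3 Occupation and density estimates

Bounding an integral along a diffusion by a Lebesgue norm is a classical idea (Krylov, 1980). For Brownian motion with bounded drift, an $L^q$ norm with $q>d/2+1$ suffices. Interpolating this with the Lipschitz condition already improves (1), to exponents below $(3d+4)/(d+2)^2$. That is less than the optimal exponent in every dimension.

For noise that propagates through a chain of equations, Delarue and Menozzi (2010) prove density estimates and Chaudru de Raynal and Menozzi (2017) prove occupation estimates. The scales $t^{k-1/2}$ below come from this theory, and Lemma 13 is an elementary estimate of the same type. The logarithms in our critical cases are analogous to that of Brezis and Gallouet (1980). Our contribution is the two-sided rate that results when these scales interact with the Lipschitz scale of the residual.

## 3 Problem Formulation

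We consider a closed-loop system in $\mathbb R^d$,

$$dx_t=f(x_t)\,dt+\sigma B\,dw_t,\tag{2}$$

where $w$ is a standard Wiener process. Units of time and space are chosen so that the horizon is $1$ and $0\le\sigma\le1$.

**Assumption 1.** The state splits into blocks $x=(x^1,\dots,x^n,x^\infty)$, where $x^\infty$ has dimension $d_\infty\ge0$, and (2) reads

$$\begin{aligned}
dx^1&=g^1(x)\,dt+\sigma\,dw,\\
dx^k&=\big(A_kx^{k-1}+g^k(x^k,\dots,x^n,x^\infty)\big)\,dt,\qquad 2\le k\le n,\\
dx^\infty&=g^\infty(x^\infty)\,dt .
\end{aligned}$$

The matrices $A_k$ have full row rank and the functions $g^k,g^\infty$ are Lipschitz.

We call the case $n=1$, $d_\infty=0$ *full noise*. It is the model behind (1). Mechanical systems with additive noise on all velocities have $n=2$. Every linear system with additive noise satisfies Assumption 1 in controllability staircase coordinates. Since we work on a bounded domain, locally Lipschitz functions are allowed as well: compose them with the coordinatewise projection onto a large box.

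Let $\Omega\subset\mathbb R^d$ be bounded and open, and set

$$D=\Omega\times(0,1),\qquad \Sigma=(\partial\Omega\times[0,1])\cup(\Omega\times\{0\}).$$

For $1\le p<\infty$, the norms $\|\cdot\|_{p,D}$ and $\|\cdot\|_{p,\Sigma}$ are taken with respect to the uniform probability measures. As in (1), we assume that these sets are *regular*. That is, for some $R>0$, balls of radius $s\le1$ centered in $D$ and in $\Sigma$ have probability at least $Rs^{d+1}$ and $Rs^d$, respectively. This holds for Lipschitz domains.

**Definition 2 (Target and residual).** Let $\tilde u$ be a bounded Borel function on $\Sigma$. For $(x,T)\in D$, start (2) at $x$ and let $\tau$ be the minimum of $T$ and the exit time from $\Omega$. The target, and the residual of a function $F$, are

$$u(x,T)=\mathbb E\,\tilde u(x_\tau,T-\tau),\qquad W_F=\partial_TF-f\cdot\nabla_xF-\tfrac{\sigma^2}{2}\Delta_{x^1}F .$$

**Remark 3.** By Itô's formula, any classical solution of $W_u=0$ that is continuous on $\bar D$ and has boundary values $\tilde u$ equals this target. Now let $\tilde u$ be $1$ on $\Omega\times\{0\}$ and $0$ elsewhere. Then $u$ is the probability of staying in $\Omega$ up to time $T$, and $1-u$ is the probability of leaving it. These are the safety and recovery probabilities when $\Omega$ is the safe and the unsafe region, respectively.

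Our goal is the largest error compatible with given losses, up to a constant factor. Constants $C,c>0$ may depend on $d,p,\Omega$ and $f$. They never depend on the losses or on the Lipschitz bound $l$ below, and they do not depend on $\sigma$ unless we say so. We write $\asymp$ for equality up to such constants.

## 4 Proposed Method

Let $F\in C^0(\bar D)\cap C^{2,1}(D)$ have a bounded residual. Apply Itô's formula to $F(x_t,T-t)$, stopped on leaving compact subsets of $D$, and let these subsets increase to $D$. This gives the Feynman–Kac inequality

$$|F-u|(x,T)\le \mathbb E\,|F-\tilde u|(x_\tau,T-\tau)+\mathbb E\int_0^\tau|W_F|(x_t,T-t)\,dt.\tag{3}$$

To estimate the last term, we assign to each coordinate a *spread* after time $t$. If coordinate $i$ belongs to block $k\le n$, put

$$\beta_i=k-\tfrac12,\qquad s_i(t)=\sigma t^{\beta_i}.$$

For coordinates of $x^\infty$, put $\beta_i=\infty$ and $s_i=0$. Time counts as coordinate $0$, with $\beta_0=1$ and $s_0(t)=t$. Define

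$$M(h,t)=h^p\prod_{i=0}^d\max\{h,s_i(t)\}.\tag{4}$$

To motivate (4), suppose a $1$-Lipschitz residual has height $h$ along typical trajectories for a time $t$. It must cover the spread, and it needs a distance $h$ to decay. It therefore contributes about $M(h,t)$ to the $p$-th power of the loss, and about $ht$ to the error. With full noise it can contribute $ht^{1/2}$ to the gradient error.

**Definition 4 (Error rate).** For $\kappa\in\{1,\frac12\}$ and $0<\delta\le1$, let

$$\eta=\max\{ht^\kappa:\ 0<h,t\le1,\ M(h,t)\le\delta^p\}.$$

The maximizers form an arc $\mathcal A=\{(\eta t^{-\kappa},t):t_-\le t\le t_+\}$. If $t_-=t_+$, set $\omega_\kappa(\delta)=\eta$. Otherwise set

$$\omega_\kappa(\delta)=\eta\,\Lambda^{1-1/\gamma},\qquad \Lambda=1+\log_2(t_+/t_-),\qquad\gamma=p+\#\{0\le i\le d:s_i(t)<h\},$$

where $(h,t)$ is any interior point of the arc.

Lemma 11 shows that this is well defined. The logarithmic factor appears when many scales are equally harmful, so that the loss can be shared among them. Taking $(h,t)=(\delta,1)$ shows that $\omega_\kappa(\delta)\ge\delta$. Section 6 gives closed forms.

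## 5 Performance Analysis

We first show which errors small losses cannot exclude, and then prove that the error is never larger. Throughout, Assumption 1 holds and $0<\delta_1,\delta_2\le l$.

**Theorem 5 (Lower bounds).** *Fix $z_0\in D$. The constant $c$ may depend on $z_0$.*

*(a) There is $V\in C_c^\infty(D)$ such that $V$ and $W_V$ are $\frac l2$-Lipschitz, $\|W_V\|_{p,D}<\delta_2$, and*
$$V(z_0)\ge c\,l\,\omega_1(\delta_2/l).$$

*(b) With full noise and $\sigma=1$, one can instead obtain $|\nabla_xV(z_0)|\ge c\,l\,\omega_{1/2}(\delta_2/l)$.*

*(c) Let $dx=dw$ and $\Omega=(0,1)\times(-1,1)^{d-1}$. There is an $\frac l2$-Lipschitz $V\in C^\infty(\bar D)$ with $W_V=0$, $\|V\|_{p,\Sigma}<\delta_1$ and $\sup_D|V|\ge c\,l(\delta_1/l)^{p/(p+d)}$.*

**Theorem 6 (Uniform bound).** *Let $F_\theta\in C^0(\bar D)\cap C^{2,1}(D)$ satisfy:*

1. *$\|F_\theta-\tilde u\|_{p,\Sigma}\le\delta_1$;*
2. *$\|W_{F_\theta}\|_{p,D}\le\delta_2$;*
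3. *$W_{F_\theta}$ is $l$-Lipschitz on $D$.*

*(a) If $F_\theta-\tilde u$ is $l$-Lipschitz on $\Sigma$, then for every $\sigma\in[0,1]$,*

$$\sup_D|F_\theta-u|\le C\,l\Big[(\delta_1/l)^{\frac p{p+d}}+\omega_1(\delta_2/l)\Big].\tag{5}$$

*(b) Suppose instead that $F_\theta-\tilde u$ is $l$-Lipschitz only on $\partial\Omega\times[0,1]$. If $\Omega$ is a Lipschitz domain, $\sigma>0$ and $d_\infty=0$, then $|F_\theta-u|(x,T)$ is at most the right side of (5) plus $C\delta_1\prod_{i=1}^ds_i(T)^{-1/p}$.*

**Theorem 7 (Interior and gradient bounds).** *Consider full noise with $\sigma=1$. Let $\Omega$ be a Lipschitz domain with a uniform exterior ball condition, for example a convex or $C^2$ domain. Under conditions 1–3 alone, for every compact $K\subset D$,*

$$\sup_K|F_\theta-u|\le C_K\big[\delta_1+l\,\omega_1(\delta_2/l)\big],$$

$$\sup_K|\nabla_xF_\theta-\nabla_xu|\le C_K\big[\delta_1+l\,\omega_{1/2}(\delta_2/l)\big].$$

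The proofs are in Appendix A. Any fixed $\sigma>0$ reduces to $\sigma=1$ by rescaling space.

Theorem 5 shows that the residual terms in Theorems 6 and 7 are optimal for each individual system. With $u=0$, its examples satisfy all the Lipschitz conditions behind (1). They are also realized by networks. Indeed, tanh networks approximate any smooth function in $C^3$ on compact sets (Hornik, 1991), and a close approximation of $V/2$ satisfies the same conditions for any $\delta_1,\delta_2>0$.

Theorems 6(b) and 7 allow the jump described in Remark 3, and the jump does not force $l$ to grow as the losses decrease. For full noise and smooth $f$ and $\Omega$, one sees this by approximating in $C^3$ the solution whose initial datum is a smooth cutoff of $1$.

**Remark 8.** The proof of Theorem 6 uses the dynamics only through (3) and Lemma 13. With full noise and fixed $\sigma>0$, that lemma also holds for any bounded Borel drift $f(x,T)$, because the transition density is then at most $Ct^{-d/2}$ (Aronson, 1968). Hence (5) holds for these drifts too, with $C$ depending on $\sigma$. This covers the whole setting of (1).

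## 6 Explicit Rates

### 6.1 Fixed noise level

**Corollary 9.** *Let $\sigma=1$ and*

$$\alpha=\min_{b\in\{\beta_0,\dots,\beta_d,\infty\}}\ \frac{p(b+\kappa)}{pb+\sum_{i=0}^d\min\{b,\beta_i\}},\tag{6}$$

*where the value at $b=\infty$ is $p/(p+d_\infty)$. If only one $b$ attains the minimum, then $\omega_\kappa(\delta)=\delta^\alpha$. If two values $b<b'$ attain it, then*

$$\omega_\kappa(\delta)\asymp\delta^\alpha\big(\log(2/\delta)\big)^{1-1/\gamma},\qquad\gamma=p+\#\{i:\beta_i>b\}.$$

For full noise, (6) becomes

$$\alpha=\min\Big\{1,\ \frac{2p(1+\kappa)}{2p+d+2},\ \frac{p(1+2\kappa)}{p+d+1}\Big\}.$$

The table lists exponents of $\delta_2$. A star marks an extra factor $\sqrt{\log(1/\delta_2)}$. The case $p=2$ corresponds to the squared loss used to train PIPE.

| System | Bound (1) | Value, $p=1$ | Value, $p=2$ | Gradient, $p=1$ |
|---|---|---|---|---|
| Full noise, $d=1$ | $1/3$ | $4/5$ | $1$ | $3/5$ |
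| Full noise, $d=2$ | $1/4$ | $2/3$ | $1^*$ | $1/2^*$ |
| Full noise, $d=3$ | $1/5$ | $4/7$ | $8/9$ | $2/5$ |
| Full noise, $d=4$ | $1/6$ | $1/2^*$ | $4/5$ | $1/3$ |
| Full noise, $d=5$ | $1/7$ | $3/7$ | $8/11$ | $2/7$ |
| Cart-pendulum, $d=4$ | not covered | $5/13$ | $5/8$ | not covered |

The last row uses $(\beta_0,\dots,\beta_4)=(1,\frac12,\frac12,\frac32,\frac32)$.

### 6.2 Vanishing noise

**Corollary 10.** *For full noise and $p=1$, uniformly in $\sigma\in[0,1]$ and $\delta\in(0,1]$,*

$$\omega_1(\delta)\asymp\begin{cases}
\delta^{1/(d+1)},&\sigma^{d+1}\le\delta,\\
(\delta^3\sigma^{-2d})^{1/(d+3)},&\sigma^{2d+4}\le\delta\le\sigma^{d+1},\\
(\delta\sigma^{-d})^{4/(d+4)},&\delta\le\sigma^{2d+4},\ d\le3,\\
\sigma^{-2}\sqrt{\delta\log(2\sigma^{12}/\delta)},&\delta\le\sigma^{12},\ d=4,\\
\sigma^{-2}\delta^{3/(d+2)},&\delta\le\sigma^{2d+4},\ d\ge5.
\end{cases}$$

Thus the error does not blow up as $\sigma\to0$. Even without noise, the exponent is better than in (1). For $d\ge5$ and small losses, the factor $\sigma^{-2}$ in (1) is correct, while $\delta_2^{1/(d+2)}$ is replaced by its cube.

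## 7 Conclusion

We have determined, up to constants, the largest pointwise error that a Lipschitz residual of given $L^p$ size can cause. It depends on the dimension, the noise level, and the number of integrations that separate each coordinate from the noise. Our constants depend on the dimension and are not optimized. The gradient bound and the linear dependence on $\delta_1$ are proved only for full noise at a fixed level, and their extension to partial or vanishing noise remains open.

## Appendix A. Proof of Theorems

Dividing all functions by $l$, we assume $l=1$. We begin with the structure of the maximizers.

**Lemma 11.** *Definition 4 is well posed. If $t_-<t_+$, there is a set $S\subset\{0,\dots,d\}$ such that, at every interior point of $\mathcal A$,*

$$M(h,t)=\delta^p,\qquad s_i(t)>h\ \ (i\in S),\qquad s_i(t)<h\ \ (i\notin S).$$

*In that case $\gamma>1$, and*

$$M(h,t)\ge\delta^p(ht^\kappa/\eta)^\gamma\qquad\text{for all }h,t\in(0,1].\tag{7}$$

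**Proof.** The maximum over $[0,1]^2$ exists and is positive, so $\mathcal A$ is a compact subset of $(0,1]^2$. In the variables $(\log h,\log t)$, the function $\log M$ is convex and $\log(ht^\kappa)$ is linear. Hence $\mathcal A$ is a point or a segment in these variables.

At interior points of a segment we have $h<1$. So $M=\delta^p$ there, since otherwise $h$ could be increased. Along the segment, each $\log\max\{h,s_i(t)\}$ is convex, with a corner wherever $h=s_i(t)$. Their sum is affine, so there is no corner in the interior. This gives $S$.

The monomial $h^\gamma\prod_{i\in S}s_i(t)$ is at most $M$ everywhere and equals $\delta^p$ on $\mathcal A$. Therefore $\sum_{i\in S}\beta_i=\kappa\gamma$, and the monomial equals the right side of (7). If $\gamma=1$, then $S=\{0,\dots,d\}$ and $\sum_{i\in S}\beta_i>1\ge\kappa\gamma$, a contradiction. ∎

### A.1 Lower bounds

**Proof (Theorem 5).** It suffices to obtain Lipschitz constants at most $C$ and losses at most $C\delta_1$ or $C\delta_2$, and then multiply by a small constant. Write $\delta=\delta_2$ and $z_0=(\bar x,\bar T)$.

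*Step 1: moving coordinates.* Let $\varepsilon>0$ be smaller than the finitely many heights $h$ used below. By mollifying and translating the noise-free trajectory through $\bar x$, we obtain a smooth curve $\zeta$ on $[-1,1]$ with

$$\zeta(0)=\bar x,\qquad|\dot\zeta|+|\ddot\zeta|\le C,\qquad|\dot\zeta-f(\zeta)|\le\varepsilon .$$

The coordinates $y_0=\bar T-T$, $y=x-\zeta(y_0)$ are bi-Lipschitz with constant $C$. In them,

$$W_V=-\partial_{y_0}V-b\cdot\nabla_yV-\tfrac{\sigma^2}2\Delta_{y^1}V,\qquad b=f(\zeta(y_0)+y)-\dot\zeta(y_0),$$

and $b$ is $C$-Lipschitz. Choose $a\in(0,1)$, depending on $z_0$, so that $\{\max_{0\le i\le d}|y_i|\le a\}\subset D$. Fix $\psi\in C_c^\infty(-a,a)$ equal to $1$ on $[-a/2,a/2]$.

*Step 2: one scale.* For $h,t\in(0,1]$, let

$$\rho_i=\max\{h,s_i(t)\},\qquad\Psi=\prod_{i=0}^d\psi(y_i/\rho_i),\qquad V_{h,t}=ht\,\Psi.$$

By Assumption 1, $f_i$ depends only on coordinates $j$ with $\rho_j\le\rho_i/t$. Hence $|b_i|\le C\rho_i/t$ on the support of $\Psi$.

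Each term of $W_\Psi$ is a product of two factors.

- The first is $1/\rho_0$, $b_i/\rho_i$, or $\sigma^2/(2\rho_i^2)$ with $i$ in the first block. On the support, it is bounded by $C/t$ and its gradient is bounded by $C/h$.
- The second is $-\Psi$ with one $\psi$ replaced by $\psi'$ or $\psi''$. It is bounded by $C$ and is $C/h$-Lipschitz.

The support has volume at most $C\prod_i\rho_i$. Consequently

$$\operatorname{Lip}V_{h,t}\le Ct,\quad|W_{V_{h,t}}|\le Ch,\quad\operatorname{Lip}W_{V_{h,t}}\le C,\quad\|W_{V_{h,t}}\|_{p,D}^p\le CM(h,t).\tag{8}$$

Moreover, $W_{V_{h,t}}$ is supported in

$$\bigcup_{i=0}^d\{a/2\le|y_i|/\rho_i\le a\}.\tag{9}$$

Let $N=\lfloor\frac12\log_2(t_+/t_-)\rfloor$. If $N=0$, then $\omega_\kappa\le3\eta$. Any $(h,t)\in\mathcal A$ then proves (a), since $V_{h,t}(z_0)=ht=\eta$.

*Step 3: many scales.* Suppose $N\ge1$. We keep $\kappa$ general for use in Step 4. For $1\le j\le N$, put

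$$t_j=2^jt_-,\qquad h_j=N^{-1/\gamma}\eta\,t_j^{-\kappa}.$$

If $i\in S$, then $s_i(t_j)\ge h_j$. If $i\notin S$, then $s_i(t_+)\le\eta t_+^{-\kappa}$. Since $t_+\ge2^Nt_j$ and $\beta_i+\kappa\ge1$, it follows that $s_i(t_j)\le2^{-N}\eta t_j^{-\kappa}\le h_j$. Thus

$$M(h_j,t_j)=\delta^p/N,\qquad\sum_jh_jt_j^\kappa=\eta N^{1-1/\gamma}\ge c\,\omega_\kappa(\delta).\tag{10}$$

For each $i$, the radii $\rho_i$ form a geometric sequence in $j$, with ratio $2^{\beta_i}$ or $2^{-\kappa}$. A point therefore lies in at most $3(d+1)$ of the sets (9).

Let $V=\sum_jV_{h_j,t_j}$. Bounded overlap, (8) and (10) give $\operatorname{Lip}W_V\le C$ and $\|W_V\|_{p,D}\le C\delta$. Also $\operatorname{Lip}V\le C\sum_jt_j\le C$. With $\kappa=1$, (10) proves (a).

*Step 4: the gradient.* Consider full noise, $\sigma=1$ and $\kappa=\frac12$. Every maximizer has $h\le\sqrt t$, because otherwise $t$ could be raised to $h^2$ without changing $M$. So $\rho_i=\sqrt t$ for $i\ge1$ at all the scales used above.

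Replace $V_{h,t}$ by $h\sqrt t\,y_1\Psi$, where $y_1$ is the first scalar coordinate of $y$. This function is $Ct$-Lipschitz, and its $y_1$-derivative at $z_0$ is $h\sqrt t$. Its residual is

$$h\sqrt t\,(y_1W_\Psi-\partial_{y_1}\Psi)-h\sqrt t\,b_1\Psi .$$

The first part satisfies the residual bounds in (8) and is supported in (9). Since $|b_1|\le C\sqrt t$ on the support, the second part is $Ct$-Lipschitz and has norm at most $Ct\,M(h,t)^{1/p}$. The last two bounds can be summed over the $t_j$ by the triangle inequality. The argument of Steps 2 and 3 now gives (b).

*Step 5: the boundary.* Let $h=\delta_1^{p/(p+d)}$, $x=(x_1,x')$ and $v=(T-\frac12,x')\in\mathbb R^d$. Fix a real $\varphi\in C_c^\infty((1,2)^d)$ with integral $1$. For $\xi=(\xi_0,\xi')$, let $\mu$ be the principal square root of $|\xi'|^2+2\mathrm ih\xi_0$, and set

$$V=h\operatorname{Re}\int\varphi(\xi)\exp\Big(\frac{\mathrm i\,\xi\cdot v-\mu x_1}h\Big)d\xi .$$

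Each exponential solves $\partial_TV=\frac12\Delta V$. The first derivatives of $V$ are bounded by $C$ on $\bar D$, and $V=h$ at $x=0$, $T=\frac12$.

On the support of $\varphi$ we have $\operatorname{Re}\mu\ge|\mu|/\sqrt2\ge\sqrt h$, and each $\xi$-derivative of $\mu$ is $O(|\mu|)$. Hence each $\xi$-derivative of $e^{-\mu x_1/h}$ is $O(e^{-x_1/(2\sqrt h)})$. Integrating by parts $d+1$ times gives

$$|V|\le Ch\,(1+|v|/h)^{-d-1}e^{-x_1/(2\sqrt h)}.$$

The integral of $|V|^p$ over the face $x_1=0$ is at most $Ch^{p+d}$. On the rest of $\Sigma$, either $x_1=1$ or $|v|\ge\frac12$, so the same bound holds. Thus $\|V\|_{p,\Sigma}\le C\delta_1$, which proves (c). ∎

### A.2 Uniform bound

The proof of Theorem 6 rests on three lemmas. The first is the $L^p$ form of Lemma 2.3 of Peng et al. (2020).

**Lemma 12.** *Suppose a probability measure on a set gives mass at least $Rs^m$ to balls of radius $s\le1$ centered in the set. If $q$ is $1$-Lipschitz on the set and $\|q\|_p\le\delta$, then*

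$$\sup|q|\le2\max\{(\delta^p/R)^{1/p},\ (\delta^p/R)^{1/(p+m)}\}.$$

**Proof.** If $|q(z)|=2s$, then $|q|\ge s$ within distance $s$ of $z$. Hence $s^pR\min\{1,s\}^m\le\delta^p$. ∎

The second lemma says that the state does spread at the rates $s_i$. Its proof uses the standard device of shifting the noise along minimum-energy controls.

**Lemma 13.** *For every initial state, $y\in\mathbb R^d$, $h>0$ and $t\in(0,1]$,*

$$\mathbb P(|x_t-y|\le h)\le C\prod_{i=1}^d\frac h{\max\{h,s_i(t)\}}.\tag{11}$$

**Proof.** The case $\sigma=0$ is trivial. The block $x^\infty$ is deterministic, so we regard it as a time dependence of the $g^k$ and drop it.

Let $A$ be the matrix with blocks $A_k$ just below the diagonal and zeros elsewhere, and let $B=(I,0,\dots,0)^\top$. Each $A_k\cdots A_2$ is onto, so $(A,B)$ is controllable. Hence

$$Q=\int_0^1e^{(1-a)A}BB^\top e^{(1-a)A^\top}da$$

is invertible. Let $\bar w_a=t^{-1/2}w_{ta}$ for $0\le a\le1$, and define

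$$U(a)=B^\top e^{(1-a)A^\top}Q^{-1},\qquad\xi=\int_0^1e^{(1-a)A}B\,d\bar w_a,\qquad w^\circ_a=\bar w_a-\Big(\int_0^aU\Big)\xi .$$

Then $\xi\sim N(0,Q)$. The process $w^\circ$ is jointly Gaussian with $\xi$ and uncorrelated with it, hence independent of it.

Condition on $w^\circ$ and let $J=\operatorname{diag}(s_i(t))$. Since the noise is additive, (2) is solved pathwise, and $J^{-1}x_t=\Phi(\xi)$ is a function of $\xi$. For two values $\xi,\xi'$, with solutions $x,x'$, the difference $Z_a=J^{-1}(x_{ta}-x'_{ta})$ satisfies

$$\dot Z=AZ+BU(a)(\xi-\xi')+E,\qquad Z_0=0,\qquad|E|\le Ct|Z|.$$

The last bound holds because $g^k$ depends only on blocks $j\ge k$. Its contribution is therefore at most $Ct\sum_{j\ge k}t^{j-k}|Z^j|$.

Gronwall's inequality gives $|Z|\le C|\xi-\xi'|$. Since $\int_0^1e^{(1-a)A}BU(a)\,da=I$, variation of constants gives

$$|Z_1-(\xi-\xi')|\le Ct|\xi-\xi'|.$$

So $\Phi-\mathrm{id}$ is $\frac12$-Lipschitz for $t\le t_0$, where $t_0>0$ does not depend on $\sigma$.

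Let $P=\{i\ge1:s_i(t)>h\}$, and condition also on the coordinates of $\xi$ outside $P$. The map $\xi_P\mapsto\Phi(\xi)_P$ has a $2$-Lipschitz inverse, and the conditional density of $\xi_P$ is at most $C$. The event in (11) places $\Phi(\xi)_P$ in a box of volume $\prod_{i\in P}2h/s_i(t)$. This proves (11) for $t\le t_0$. For $t>t_0$, use the Markov property at time $t-t_0$ and $s_i(t_0)\ge c\,s_i(t)$. ∎

The third lemma is the main estimate. We use the theorem of Hoffman (1952): for each matrix $H$ there is $C_H$ such that

$$\operatorname{dist}(z,\{z':Hz'\le v\})\le C_H\max_j(Hz-v)_j^+$$

for all $z$ and all $v$ for which this set is nonempty.

**Lemma 14.** *Let $x_t$ be any continuous process satisfying (11). Let $r$ be $1$-Lipschitz on $D$, with $\|r\|_{p,D}\le\delta\le1$, and extend it by zero. Then for $T\le1$ and $\kappa\in\{1,\frac12\}$,*

$$\mathcal I:=\mathbb E\int_0^Tt^{\kappa-1}|r|(x_t,T-t)\,dt\le C\,\omega_\kappa(\delta).$$

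**Proof.** If $\delta^p\ge R$, Lemma 12 gives $\mathcal I\le C\delta\le C\omega_\kappa(\delta)$. Otherwise it gives $|r|\le2$, which we now assume. All sums over $h$ and $t$ run over $\{1,\frac12,\frac14,\dots\}$.

*Step 1: level sets.* In $E_h=\{2h<|r|\le4h\}$, choose a maximal family of points at mutual distance at least $h$, and let $N_h$ be their number. The balls of radius $h$ about these points cover $E_h$. The open balls of radius $h/2$ are disjoint, and $h<|r|<5h$ on their intersections with $D$.

A point of $D$ lies in these smaller balls for at most three values of $h$. By regularity, $\sum_hN_hh^pR(h/2)^{d+1}\le3\delta^p$. So, for a suitable $c$,

$$m_h:=cN_hh^{p+d+1}\qquad\text{satisfies}\qquad\sum_hm_h\le\delta^p.\tag{12}$$

*Step 2: occupation times.* Consider the path $(x_a,T-a)$ for $a\in(t/2,t]$. Its time coordinate allows it to lie in a given ball of radius $h$ for a duration at most $\min\{2h,t\}$. By (11), its expected time in that ball is at most

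$$C\min\{h,t\}\prod_{i=1}^d\frac h{\max\{h,s_i(t)\}}=C\,t\,\frac{h^{p+d+1}}{M(h,t)}.$$

Its total time in $E_h$ is also at most $t$. Therefore

$$\mathcal I\le C\sum_{h,t}ht^\kappa\min\Big\{1,\frac{m_h}{M(h,t)}\Big\}.\tag{13}$$

*Step 3: decay away from $\mathcal A$.* Each term of (13) is at most

$$G(h,t)=ht^\kappa\min\{1,\delta^p/M(h,t)\}.$$

We claim that $G\le\eta$ on $(0,1]^2$, with equality exactly on $\mathcal A$. This is clear where $M\le\delta^p$. If $M(h,t)>\delta^p$, take $h'<h$ with $M(h',t)=\delta^p$. Since $M/h$ is nondecreasing in $h$, we have $G(h,t)\le G(h',t)\le\eta$.

Equality would make $M/h$ constant on $[h',h]$. This forces $p=1$ and $h\le s_i(t)$ for all $i$. Then $G=\delta t^\kappa/\prod_{i=0}^ds_i(t)$ near $(\frac{h+h'}2,t)$. Decreasing $t$ would give $G>\eta$, which is impossible. The claim follows.

In the variable $z=(\log_2h,\log_2t)$, the function $\log_2G$ is a minimum of finitely many affine functions $\ell_j$. Their gradients depend only on $p$, $\kappa$, the $\beta_i$, and on whether $\sigma=0$. By the claim, in this variable

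$$\mathcal A=\{z\le0:\ \ell_j(z)\ge\log_2\eta\text{ for all }j\}.$$

Hoffman's theorem gives, uniformly in $\sigma$ and $\delta$,

$$G(h,t)\le\eta\,2^{-c\operatorname{dist}(z,\mathcal A)}.\tag{14}$$

If $\mathcal A$ is a point, summing (14) over the integer lattice gives $\mathcal I\le C\eta$.

*Step 4: a segment of maximizers.* The segment has the fixed direction $(-\kappa,1)$. So if $h$ lies outside the range of heights on $\mathcal A$, then $\operatorname{dist}(z,\mathcal A)$ is at least $c$ times the distance to the nearer endpoint. By (14), these terms contribute at most $C\eta$.

At most $\Lambda$ values of $h$ remain. For each of them, (7), $\gamma>1$ and two geometric series give

$$\sum_tht^\kappa\min\Big\{1,\frac{m_h}{M(h,t)}\Big\}\le\sum_tht^\kappa\min\Big\{1,\frac{m_h}{\delta^p}\Big(\frac\eta{ht^\kappa}\Big)^\gamma\Big\}\le C\eta\Big(\frac{m_h}{\delta^p}\Big)^{1/\gamma}.$$

By Hölder's inequality and (12), the sum over these $h$ is at most $C\eta\Lambda^{1-1/\gamma}$. ∎

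**Proof (Theorem 6).** By Lemmas 13 and 14, the last term of (3) is at most $C\omega_1(\delta_2)$. In case (a), Lemma 12 with $m=d$ bounds the first term by $C\delta_1^{p/(p+d)}$.

In case (b), the set $\partial\Omega\times[0,1]$ is itself regular, so the same bound holds for exits through it. Letting $h\to0$ in (11) shows that $x_T$ has a density bounded by $C/\prod_{i=1}^ds_i(T)$. By Hölder's inequality, exits through $\Omega\times\{0\}$ contribute at most $C\delta_1\prod_{i=1}^ds_i(T)^{-1/p}$. ∎

### A.3 Interior and gradient bounds

In this subsection the hypotheses of Theorem 7 hold, and $f$ is modified outside $\bar\Omega$ to be bounded and Lipschitz. We use three classical facts (Friedman, 1964, Chapters 1 and 3; Lieberman, 1996, Chapters IV and VII).

- **(F1)** The transition density satisfies $|\nabla_x^k\Gamma(t,x,y)|\le Ct^{-(d+k)/2}e^{-|x-y|^2/(Ct)}$ for $k=0,1$ and $t\le1$. For compactly supported Lipschitz $q$, the potential $v(x,T)=\int_0^T\!\int\Gamma(t,x,y)q(y,T-t)\,dy\,dt$ solves $W_v=q$ classically.
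- **(F2)** For continuous data on $\Sigma$, the equation $W_v=0$ has a solution in $C^0(\bar D)\cap C^{2,1}(D)$. Bounded pointwise limits of classical solutions in $D$ are classical solutions in $D$.
- **(F3)** If $W_v=0$ in an open set $O$ containing a compact set $K$, then $\sup_K(|v|+|\nabla_xv|)\le C_{K,O}\|v\|_{L^1(O)}$.

By (F2) and the monotone class theorem, $W_u=0$ in $D$ for every bounded Borel $\tilde u$. The next lemma uses the familiar method of testing the equation against a function of the distance to the boundary.

**Lemma 15.** *Let $O$ be open with $\bar O\subset D$. For bounded Borel $q\ge0$ on $\Sigma$, the function $v(x,T)=\mathbb E\,q(x_\tau,T-\tau)$ satisfies $\|v\|_{L^1(O)}\le C_O\|q\|_{1,\Sigma}$.*

**Proof.** Both sides are integrals of $q$ against finite measures on the compact set $\Sigma$, so we may take $q$ continuous. Then $v\ge0$ is the solution in (F2).

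Let $\varrho$ be the distance to $\partial\Omega$, and let $r_0$ be the radius of the exterior balls. On $\Omega$, $\varrho(x)$ is the infimum of $|x-y|-r_0$ over the centers $y$ of these balls. Hence $\varrho$ is semiconcave, and $\Delta\varrho\le d/r_0$ as measures. Also $|\nabla\varrho|=1$ almost everywhere.

Let $a=d/r_0+2\sup|f|$. Let $\vartheta$ be smooth and nondecreasing, equal to $0$ on $[0,\frac12]$ and to $1$ on $[1,\infty)$. The function

$$\varphi_\varepsilon=\int_0^{\varrho}e^{-as}\vartheta(s/\varepsilon)\,ds$$

has compact support in $\Omega$. By the chain rule and the choice of $a$,

$$\tfrac12\Delta\varphi_\varepsilon-\operatorname{div}(f\varphi_\varepsilon)\le C\varphi_\varepsilon+C\varepsilon^{-1}\mathbf 1_{\{\varrho<\varepsilon\}}.$$

Testing $W_v=0$ against $\varphi_\varepsilon$ gives

$$\frac d{dT}\int_\Omega v\varphi_\varepsilon\le C\int_\Omega v\varphi_\varepsilon+\frac C\varepsilon\int_{\{\varrho<\varepsilon\}}v .$$

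Since $v$ is uniformly continuous and $\partial\Omega$ is Lipschitz, the time integral of the last term has upper limit at most $C\|q\|_{1,\Sigma}$ as $\varepsilon\to0$. Gronwall's inequality yields

$$\int_\Omega v(x,T)\,(1-e^{-a\varrho})\,dx\le C\|q\|_{1,\Sigma}\qquad\text{for all }T.$$

The weight is bounded below on $O$. ∎

**Proof (Theorem 7).** Choose an open set $O$ with $K\subset O$ and $\bar O\subset D$. Choose $\chi\in C_c^\infty(D)$ with $0\le\chi\le1$ and $\chi=1$ on $O$. Let $r=W_{F_\theta}$, extended by zero, and let $v$ be the potential of $\chi r$.

By (F1), there is a constant $C'$ such that $|v(x,T)|$ and $|\nabla_xv(x,T)|$ are at most

$$C\,\mathbb E\int_0^Tt^{\kappa-1}|r|(x+C'w_t,T-t)\,dt,$$

with $\kappa=1$ and $\kappa=\frac12$, respectively. The process $x+C'w_t$ satisfies (11). Lemma 14 therefore gives

$$|v|\le C\omega_1(\delta_2),\qquad|\nabla_xv|\le C\omega_{1/2}(\delta_2).$$

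By (F1) and Fubini's theorem, both $v$ and the last term of (3) have $L^1(D)$ norm at most $C\delta_2$. Applying Lemma 15 to the first term of (3), we obtain

$$\|F_\theta-u-v\|_{L^1(O)}\le C_O(\delta_1+\delta_2).$$

This function has zero residual in $O$. By (F3), it and its gradient are at most $C_K(\delta_1+\delta_2)$ on $K$. Since $\delta_2\le\omega_\kappa(\delta_2)$, both bounds follow. ∎

### A.4 Evaluation of the rates

The case $\delta=1$ is immediate, so let $\delta<1$.

**Proof (Corollary 9).** For $h,t<1$, write $h=t^b$ with $b>0$. Then

$$ht^\kappa=t^{b+\kappa},\qquad M(h,t)=t^{\,pb+\sum_i\min\{b,\beta_i\}}.$$

For fixed $b$, the largest feasible $ht^\kappa$ is $\delta$ raised to the ratio in (6). The edge $t=1$ corresponds to $b=\infty$.

The ratio decreases up to the smallest $\beta_i$. Between consecutive points of $\{\beta_0,\dots,\beta_d,\infty\}$, it is strictly monotone or constant. Hence $\eta=\delta^\alpha$. Each minimizing $b$ gives the maximizer with $t=\delta^{\alpha/(b+\kappa)}$. So $\log(t_+/t_-)$ is zero if the minimizer is unique, and a fixed positive multiple of $\log(1/\delta)$ otherwise. Finally, $s_i(t)<t^b$ exactly when $\beta_i>b$, which with Lemma 11 gives $\gamma$. ∎

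**Proof (Corollary 10).** The set $\mathcal A$ consists of the minimizers of $M$ on the curve $ht=\eta$, and the minimum is $\delta$. On this curve, $t$ overtakes $h$ at $t_1=\eta^{1/2}$, and $\sigma\sqrt t$ overtakes $h$ at $t_2=(\eta/\sigma)^{2/3}$, with $t_2=\infty$ if $\sigma=0$.

The slope of $\log M$ against $\log t$ is $-(d+2)$ below both thresholds and $d/2$ above both. Between them, it is $-d$ if $t_1<t_2$, and $d/2-2$ if $t_2<t_1$. This locates the minimizers:

| Case | Minimizing $t$ | Minimum $\delta$ |
|---|---|---|
| $\sigma\le\eta$ | $1$ | $\eta^{d+1}$ |
| $\sigma^4\le\eta\le\sigma$ | $t_2$ | $\eta^{1+d/3}\sigma^{2d/3}$ |
| $\eta\le\sigma^4$, $d\le3$ | $t_1$ | $\eta^{1+d/4}\sigma^d$ |
| $\eta\le\sigma^4$, $d=4$ | $[t_2,t_1]$ | $\eta^2\sigma^4$ |
| $\eta\le\sigma^4$, $d\ge5$ | $t_2$ | $(\sigma^2\eta)^{(d+2)/3}$ |

The minimum is continuous and strictly increasing in $\eta$, so we can solve for $\eta$ in each row. In the fourth row, $\gamma=2$ and $t_1/t_2=(\sigma^{12}/\delta)^{1/12}$, which gives the logarithmic factor. ∎
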